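# Rényi PAC-Bayesian Bounds from a Single Jensen Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the Rényi PAC-Bayesian theorem of Bégin, Germain, Laviolette and Roy, with the same constants and in the same generality. We place a power of the posterior density beside the empirical and true risks of each voter, as a third coordinate. The mean of this triple records both Gibbs risks and the Rényi divergence, so one use of Jensen's inequality controls all three. The separate change of measure inequality disappears, and with it the appeal to Hölder's inequality.

## 1 INTRODUCTION

A learning algorithm that weights a family of classifiers, or *voters*, can be described by the *posterior* distribution $Q$ that it returns. PAC-Bayesian theorems [McAllester, 1999] compare the average training error under $Q$ with the average true error, for every posterior at once. The price of this uniformity is a divergence between $Q$ and a *prior* $P$ fixed in advance. Germain et al. [2009] allow any convex function $\Delta$ to make the comparison, and use the Kullback-Leibler (KL) divergence. The main result of Bégin et al. [2016, Theorem 9] is the corresponding theorem for the Rényi divergence.

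The original proof has four steps: Jensen's inequality, a *change of measure* inequality derived from Hölder's inequality, Markov's inequality, and a supremum over the risk. The shortest version we know is that of Alquier and Guedj [2018], written for the absolute difference of the risks. It also applies Jensen's and Hölder's inequalities in turn. Later works derive change of measure inequalities from convex duality [Ohnishi and Honorio, 2021, Picard-Weibel and Guedj, 2022] or, for probabilities of events, from data processing [Guan et al., 2025, Liu et al., 2026].

In this paper, we remove the second step by applying the first one to a better function. The divergence then enters through an identity. Our model is the proof of the KL bound by Maurer [2004], who keeps the log-density inside the posterior expectation until it cancels. For the Rényi divergence, we replace his exponential by the *perspective* of a power, a classical convex function [*e.g.*, Combettes, 2018]. Our contribution is this arrangement of the proof, which we have not seen elsewhere.

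Section 2 fixes the setting and proves the one lemma we need. Section 3 proves the theorem, Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 THE DIVERGENCE AS A THIRD COORDINATE

We first write every posterior-dependent quantity in the bound as a mean under $Q$. We then introduce the convex function that links these means.

### 2.1 The Setting

Let $D$ be a distribution on $\mathcal X\times\{-1,1\}$, and let $S=\{(x_i,y_i)\}_{i=1}^m\sim D^m$. Let $\mathcal H$ be a measurable space of voters $h:\mathcal X\to\{-1,1\}$, with $(h,x)\mapsto h(x)$ measurable. The empirical and true risks of a voter are

$$
R_S(h)=\frac1m\,\#\{i: h(x_i)\ne y_i\},
\qquad
R_D(h)=\Pr_{(x,y)\sim D}\big(h(x)\ne y\big).
$$

We collect them in the point $Z_S(h)=\big(R_S(h),R_D(h)\big)\in[0,1]^2$.

**Definition 1** (Gibbs risks)**.** The Gibbs classifier $G_Q$ predicts with a voter drawn from $Q$. Its empirical and true risks are

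$$
\big(R_S(G_Q),R_D(G_Q)\big)=\mathop{\mathbf E}_{h\sim Q}Z_S(h).
$$

As in Bégin et al. [2016], posteriors are absolutely continuous with respect to the prior. We write $g=dQ/dP$, and note that $g>0$ holds $Q$-almost surely.

**Definition 2** (Rényi divergence)**.** For $\alpha>1$,

$$
D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\mathop{\mathbf E}_{h\sim P}g(h)^{\alpha}
=\frac1{\alpha-1}\ln\mathop{\mathbf E}_{h\sim Q}g(h)^{\alpha-1}.
$$

The second expression suggests the third coordinate $T(h)=g(h)^{\alpha-1}$. Put $\alpha'=\frac{\alpha}{\alpha-1}$. Since $\alpha'-1=\frac1{\alpha-1}$, we have

$$
T(h)^{\alpha'-1}=g(h)
\qquad\text{and}\qquad
\Big(\mathop{\mathbf E}_{h\sim Q}T(h)\Big)^{\alpha'-1}=e^{D_\alpha(Q\|P)}.
\tag{1}
$$

### 2.2 A Convex Function of Three Variables

Write $u_+=\max(u,0)$ and $\Delta_+=\max(\Delta,0)$. The next proof is the usual argument for perspective functions.

**Lemma 3.** *If $\Delta:[0,1]^2\to\mathbb R$ is convex and $\alpha'>1$, then*

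$$
F(z,t)=\frac{\Delta_+(z)^{\alpha'}}{t^{\alpha'-1}}
$$

*is convex on $[0,1]^2\times(0,\infty)$.*

*Proof.* We have $F(z,t)=t\,\psi\big(\Delta(z)/t\big)$, where $\psi(u)=u_+^{\alpha'}$ is nondecreasing and convex. If $(z,t)=\sum_i\lambda_i(z_i,t_i)$ is a convex combination of two points, then the weights $\lambda_it_i/t$ also sum to one. Hence

$$
F(z,t)\le t\,\psi\Big(\sum_i\frac{\lambda_it_i}{t}\cdot\frac{\Delta(z_i)}{t_i}\Big)\le\sum_i\lambda_iF(z_i,t_i).\qquad\square
$$

We use Jensen's inequality in its textbook form [Dudley, 2002, Section 10.2]: if an integrable random vector $V$ lies in a convex Borel set $C\subseteq\mathbb R^n$, and $F:C\to[0,\infty)$ is convex and Borel, then $\mathbf E\,V\in C$ and $F(\mathbf E\,V)\le\mathbf E\,F(V)$.[^1]

## 3 FROM CONVEXITY TO THE BOUND

We now prove the theorem, and then relate the proof to the KL case.

### 3.1 The Rényi Bound

The original statement takes logarithms and real powers of $\Delta$, although $\Delta$ may be negative. We state it with $\Delta_+$ and $\ln0=-\infty$. For $\Delta\ge0$ this changes nothing. For signed $\Delta$ it implies the version with $|\Delta|^{\alpha'}$ in Equation (2), which is the one that Bégin et al. [2016] use for their chi-squared corollary.[^2] When the divergence is infinite, the bound is read as $+\infty$.

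**Theorem 4** (Bégin et al. [2016])**.** *Fix a distribution $D$, a set of voters $\mathcal H$, a prior $P$ on $\mathcal H$, numbers $\delta\in(0,1]$ and $\alpha>1$, and a convex function $\Delta:[0,1]^2\to\mathbb R$. With probability at least $1-\delta$, the sample $S\sim D^m$ satisfies*

$$
\forall Q\text{ on }\mathcal H:\quad
\ln\Delta_+\big(R_S(G_Q),R_D(G_Q)\big)\le\frac1{\alpha'}\left[D_\alpha(Q\|P)+\ln\frac{\mathcal I^{\mathrm R}_\Delta(m,\alpha')}{\delta}\right],
$$

*where $\alpha'=\frac\alpha{\alpha-1}$ and*

$$
\mathcal I^{\mathrm R}_\Delta(m,\alpha')=\sup_{r\in[0,1]}\sum_{k=0}^m\binom mk r^k(1-r)^{m-k}\,\Delta_+\big(\tfrac km,r\big)^{\alpha'}.
\tag{2}
$$

*Proof.* Let $X_P(S)=\mathbf E_{h\sim P}\,\Delta_+(Z_S(h))^{\alpha'}$. Take any sample $S$ and any $Q$ of finite divergence, so that $T$ is $Q$-integrable. Apply Jensen's inequality under $Q$ to the function $F$ of Lemma 3 and the vector $(Z_S,T)$. By Equation (1), it reads

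$$
\frac{\Delta_+\big(R_S(G_Q),R_D(G_Q)\big)^{\alpha'}}{e^{D_\alpha(Q\|P)}}
\le\mathop{\mathbf E}_{h\sim Q}\frac{\Delta_+(Z_S(h))^{\alpha'}}{g(h)}.
\tag{3}
$$

As $dQ=g\,dP$, the right-hand side equals $\int_{\{g>0\}}\Delta_+(Z_S)^{\alpha'}dP$, which is at most $X_P(S)$.

For each $h$, the error count $mR_S(h)$ is binomial with parameters $m$ and $R_D(h)$. So $\mathbf E_S\,\Delta_+(Z_S(h))^{\alpha'}$ is the sum in Equation (2) at $r=R_D(h)$. Averaging over $h\sim P$ gives $\mathbf E_S\,X_P(S)\le\mathcal I^{\mathrm R}_\Delta(m,\alpha')$, by Tonelli's theorem.

By Markov's inequality, $X_P(S)\le\mathcal I^{\mathrm R}_\Delta(m,\alpha')/\delta$ with probability at least $1-\delta$.[^3] This event does not involve $Q$. On it, the left-hand side of (3) is at most $\mathcal I^{\mathrm R}_\Delta(m,\alpha')/\delta$ for every $Q$, and taking logarithms gives the claim. $\square$

### 3.2 The Kullback-Leibler Analogue

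For $m'>0$, take instead $T=\ln g$ and the convex function $F(z,t)=e^{m'\Delta(z)-t}$ on $[0,1]^2\times\mathbb R$. The mean of $T$ under $Q$ is $\mathrm{KL}(Q\|P)$. When it is finite, Jensen's inequality gives

$$
\frac{e^{m'\Delta(R_S(G_Q),R_D(G_Q))}}{e^{\mathrm{KL}(Q\|P)}}
\le\mathop{\mathbf E}_{h\sim Q}\frac{e^{m'\Delta(Z_S(h))}}{g(h)}.
$$

The rest of the proof, with $e^{m'\Delta}$ in place of $\Delta_+^{\alpha'}$, yields the general KL bound [Bégin et al., 2016, Theorem 4]. This case is essentially the argument of Maurer [2004]. The two theorems therefore share one proof, and differ only in the choice of $F$ and $T$.

## 4 COMPARISON WITH EARLIER PROOFS

Figure 1 aligns our proof with the scheme of Bégin et al. [2016], whose first three steps are also those of Alquier and Guedj [2018].

| Step | Earlier scheme | This paper |
|---|---|---|
| Jensen | $\Delta_+(\mathbf E_QZ_S)\le\mathbf E_Q\phi$ | $e^{-D_\alpha}\Delta_+(\mathbf E_QZ_S)^{\alpha'}\le X_P$ |
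| Hölder | $\mathbf E_Q\phi\le(\mathbf E_Pg^\alpha)^{1/\alpha}X_P^{1/\alpha'}$ | not needed |
| Markov | $X_P\le\frac1\delta\mathbf E_SX_P$ with probability $\ge1-\delta$ | same |
| Supremum | $\mathbf E_SX_P\le\mathcal I^{\mathrm R}_\Delta(m,\alpha')$ | same |

Figure 1: The two proofs of Theorem 4, with $\phi=\Delta_+(Z_S)$.

The earlier scheme uses two integral inequalities to eliminate the posterior. Hölder's inequality needs its own proof, usually by establishing Young's inequality, normalizing two functions and integrating, or by a second Jensen step under a tilted measure. The duality approach computes a convex conjugate and must then optimize a scale parameter to reach the constant of Theorem 4.

Our proof eliminates the posterior with one integral inequality, taken under $Q$ itself. It needs no normalization, auxiliary measure or free parameter. Its only preparation is the one-line computation of Lemma 3.

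The saving lies in the structure of the argument, and we claim no new inequality. Jensen's inequality for the perspective of a power is Radon's inequality, a known equivalent of Hölder's [see Hardy et al., 1952]. A reader who takes Hölder's inequality for granted will find the proof of Alquier and Guedj [2018] about as short on the page. The difference is that the Jensen step, which both proofs take, here does all of that work.

## 5 CONCLUSION

The Rényi divergence is a function of a posterior mean, just as the two Gibbs risks are. Averaging the three quantities together reduces the Rényi PAC-Bayesian theorem to one Jensen step, followed by Markov's inequality for a binomial moment. The proof covers every order $\alpha>1$, every convex $\Delta$ and every measurable family of voters, with no loss in the constant.

[^1]: No extra regularity of $\Delta$ is needed. A convex function on the square is continuous on the interior and on each open edge, so it is Borel. It is also bounded above by its largest corner value, so the moments of $\Delta_+$ used below are finite.

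[^2]: Some such convention is necessary, because the statement fails with signed odd powers. Take one voter of risk $\frac12$, with $\Delta(q,p)=p-q$, $\alpha'=3$, $m=2$ and $\delta=\frac15$. The signed supremum is $\sup_r r(1-r)(2r-1)/4=1/(24\sqrt3)$. Yet $\Delta^3=\frac18>5/(24\sqrt3)$ with probability $\frac14>\delta$.

[^3]: If $\mathcal I^{\mathrm R}_\Delta(m,\alpha')=0$, then $X_P(S)=0$ almost surely and the same conclusion holds.
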